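# Open-loop contraction by rigid motions: exact worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhis and Efimov obtain open-loop contraction of $\dot x=f(t,x)+u(t)G(t,x)$ when the symmetric part $R$ of the Jacobian of $G$ is recurrently sign-definite. We study the extreme case $R\equiv0$, in which the input only rotates and translates $\mathbb R^n$, $n\ge2$, and we allow $G$ to be designed. Consider globally Lipschitz time-invariant drifts with second derivative $O(1/|x|)$ and divergence at most $-a<0$. One rotation input, the same for all these drifts, gives global contraction with every rate below $a/n$, and this rate is optimal over the class. Neither time invariance nor the decay of the second derivative can be dropped. For divergence in $[-b,-a]$, and under uniform bounds on time derivatives, we compute the exact worst-case rate when either condition is relaxed. In particular, for $n\ge3$ and any slower decay, some smooth Lipschitz drift with constant negative divergence is made contractive by no input with $R\equiv0$.

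## I. Introduction

A system is contractive if small displacements decay exponentially, uniformly along all its trajectories [2], [3]. Such a system forgets its initial state and is entrained when it is periodic in time [4]. Arkhis and Efimov [1] ask when a feedforward input gives this property to
$$\dot x=f(t,x)+u(t)G(t,x),\qquad x\in\mathbb R^n.\tag{1}$$
Their Theorem 2 assumes upper bounds on $J_f+J_f^\top$. It also assumes that $R=J_G+J_G^\top$ is sign-definite, uniformly in $x$, on recurrent time intervals. They leave open what can be done when the input does not enter the Jacobian.

Their method cannot use any field with $R\equiv0$, since the input then disappears from the derivative of $|\delta x|^2$. These fields generate the rigid motions, and they include all additive inputs.

For linear drifts, such inputs are governed by the trace. Meerkov [5] showed that a nonderogatory matrix can be stabilized by zero-mean parametric vibrations exactly when its trace is negative. Arnold, Crauel and Wihstutz [6] proved a stochastic counterpart. Crauel, Damm and Ilchmann [7] showed that adding a skew-symmetric matrix suffices; see also [8]. For nonlinear drifts, Bellman, Bentsman and Meerkov [9] stabilize an equilibrium locally. Lee, Burghi and Sepulchre [10] make a designed trajectory contracting when the inverse system has fading memory.

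We take from [5]–[7] the idea of spreading a negative trace over all directions. Here it must work along every trajectory of a nonlinear system at once, with the divergence in place of the trace. Suppose that $f$ is globally Lipschitz, has the time-derivative bounds of Assumption 1 below, and satisfies $-b\le\operatorname{div}f\le-a<0$. We prove that the best rate attainable with $R\equiv0$ has the following infimum over $f$.

| Second derivative in $x$ | Time-invariant $f$ | Time-varying $f$ |
|---|---|---|
| $O(1/\lvert x\rvert)$, $n\ge2$ | $a/n$ | $\left(a-\frac{n-1}{n}b\right)_+$ |
| any slower decay, $n=2$ | $(a-b/2)_+$ | $(a-b/2)_+$ |
| any slower decay, $n\ge3$ | $0$ | $0$ |

The first entry is a global nonlinear version of the trace criterion, and the others locate its limits. We are not aware of an earlier result of either kind. The impossibility results cover all $\mathcal C^2$ inputs with $R\equiv0$, of any amplitude and frequency, even when chosen with full knowledge of $f$.

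**Notation**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $s_+=\max(s,0)$.
- $J_f$, $D^2f$ and $\operatorname{div}f$ refer to derivatives in the state.
- $\mathbb B_r$ is the closed ball of radius $r$ centered at $0$, and $\operatorname{avg}$ denotes a mean value.
- $\Sigma$ is the rotation of $\mathbb R^2$ through $\pi/2$.

## II. Preliminaries

Throughout, $n\ge2$ and $f,G,u$ are of class $\mathcal C^2$. Let $\Phi(t,t_0,x_0)$ be the derivative in $x_0$ of the solution of (1) with $x(t_0)=x_0$. It is the transition matrix of the displacement dynamics $\dot{\delta x}=(J_f+uJ_G)\delta x$.

**Definition 1.** A forward complete system (1) is *contractive with rate* $\lambda>0$ if there is $k>0$ such that
$$\|\Phi(t,t_0,x_0)\|\le ke^{-\lambda(t-t_0)}\qquad\text{for all }t\ge t_0,\ x_0\in\mathbb R^n.\tag{2}$$

By [1, Theorem 1] and its proof, (2) implies incremental exponential stability:
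$$|x_1(t)-x_2(t)|\le ke^{-\lambda(t-t_0)}|x_1(t_0)-x_2(t_0)|.\tag{3}$$
Conversely, (3) implies (2), because a Lipschitz constant bounds the derivative. Our results therefore apply to both notions.

If $R\equiv0$, then $\partial_j\partial_lG_i$ is symmetric in $j,l$ and skew in $i,j$, so it vanishes. Hence
$$u(t)G(t,x)=\Omega(t)x+\beta(t),\qquad\Omega^\top=-\Omega,\quad\Omega,\beta\in\mathcal C^2.\tag{4}$$

**Definition 2.** A term of the form (4) is a *rigid input*. It is a *rotation input* if $\beta\equiv0$.

**Lemma 1.** Let $\|J_f\|\le K$, let the input be rigid, and let $T,\lambda>0$. Suppose that $\|\Phi(t_0+T,t_0,x_0)\|\le e^{-\lambda T}$ for all $x_0$ and all $t_0$ outside a bounded set. Then (1) is contractive with rate $\lambda$.

*Proof.* Skew symmetry gives $\|\Phi(t,t_0,x_0)\|\le e^{K(t-t_0)}$. Cut $[t_0,t]$ into intervals of length $T$ and a remainder. The hypothesis applies to all but a bounded number of the pieces, and the chain rule gives (2). ∎

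**Lemma 2.** Suppose that (2) holds under the input (4). Let $r_j\to\infty$, and let $f(t,r_jx)/r_j$ converge to $f_\infty(t,x)$, together with its Jacobian, locally uniformly on $\mathbb R\times(\mathbb R^n\setminus\{0\})$. Then
$$|\delta x(T)|\le ke^{-\lambda T}|\delta x(0)|$$
for every displacement along every solution of $\dot x=f_\infty(t,x)+\Omega(t)x$ that avoids $0$ on $[0,T]$.

*Proof.* The variable $x/r_j$ follows the field $f(t,r_jx)/r_j+\Omega x+\beta/r_j$, which satisfies (2) with the same constants. Let $j\to\infty$ and use continuous dependence of solutions and their linearizations on the field. ∎

We also use an estimate for linear systems that are triangular with two scalar diagonal coefficients. Suppose that both diagonal transition factors over every subinterval $[t',t]$ are at most $c_0e^{-\nu(t-t')}$, and that the coupling is bounded by $c_1$. By variation of constants, the transition matrix over an interval of length $T$ has norm at most
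$$c_0(1+c_0c_1T)e^{-\nu T}.\tag{5}$$

## III. Problem statement

Fix a nondecreasing weight $\rho:[0,\infty)\to[1,\infty)$ and numbers $0<a\le b$.

**Assumption 1.** There is $K>0$, depending on $f$, such that for all $t,x$,
$$|f(t,0)|,\ |\partial_tf(t,0)|,\ \|J_f(t,x)\|,\ \|\partial_tJ_f(t,x)\|\le K,\qquad\|D^2f(t,x)\|\le\frac{K\rho(|x|)}{1+|x|}.$$

We call $f$ *regular* if this holds with $\rho\equiv1$. "Slower decay" means that $\rho$ is unbounded.

**Assumption 2.** $-b\le\operatorname{div}f(t,x)\le-a$ for all $t,x$.

Let $\lambda^*(f)$ be the supremum of the rates attained in (1) by rigid inputs, with $\lambda^*(f)=0$ if no rigid input gives contraction. The problem is to find the infimum of $\lambda^*(f)$ under these assumptions, both over all drifts and over time-invariant ones.

## IV. Main results

### A. Averaging over rigid motions

For $L\ge0$, give $\mathcal M_L=SO(n)\times\mathbb B_L$ the distance $\|Q-Q'\|+|v-v'|$. Let $\mu$ be the product of the Haar probability measure and the uniform probability measure on $\mathbb B_L$, the latter being a point mass if $L=0$.

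A *motion* is a smooth curve $g(t)=(Q(t),v(t))$ in $\mathcal M_L$. It generates the rigid input $\dot QQ^\top(x-v)+\dot v$. Under this input, the substitution $x=Qy+v$ turns (1) into
$$\dot y=F(t,y,g(t)),\qquad F(t,y,(Q,v))=Q^\top f(t,Qy+v).\tag{6}$$
It does not change the norm of $\Phi$. The averaged system is
$$\dot{\bar y}=\bar F(t,\bar y),\qquad\bar F(t,y)=\int F(t,y,g)\,d\mu(g).\tag{7}$$

Call a motion *$\eta$-uniform on $[j,j+1]$* if
$$\left|\int_{t'}^tH(\tau,g(\tau))\,d\tau\right|\le\eta$$
for every $[t',t]\subset[j,j+1]$ and every $H:[t',t]\times\mathcal M_L\to\mathbb R$ that is 1-Lipschitz in each argument and has zero $\mu$-mean for each $\tau$. Call it *$\eta$-uniform* if this holds for all $j\in\mathbb Z$.

**Lemma 3.** For every $L\ge0$ and $\eta>0$ there is a 1-periodic $\eta$-uniform motion equal to $(I_n,0)$ near the integers. For $n=2$ and $L=0$, the motion $e^{\omega t\Sigma}$ is $\eta$-uniform for all large $\omega$.

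*Proof.* Partition $\mathcal M_L$ into finitely many Borel sets of small diameter and pick a point in each. Take a smooth 1-periodic loop $g_0$, equal to $(I_n,0)$ near the integers, that rests at each point for a time close to the measure of its set.

A 1-Lipschitz function $H$ with zero mean is bounded by $2+2L$. We can therefore arrange that $|\int_0^1H(g_0(\tau))\,d\tau|\le\eta/2$ for all such $H$.

Put $g(t)=g_0(Nt)$. Cut $[t',t]$ into periods of length $1/N$ and a remainder, and freeze the first argument of $H$ on each period. The integral is then at most $\eta/2+(3+2L)/N$ in absolute value, so a large integer $N$ suffices. The same argument applies to $e^{\omega t\Sigma}$, whose distribution over one period is exactly $\mu$. ∎

The next lemma follows the classical averaging argument [11, Ch. 10]. Regularity makes it uniform in the initial state.

**Lemma 4.** Let $f$ be regular, $L\ge0$ and $T>0$. Let $y,\bar y$ solve (6), (7) from the same point $y_0$ at time $t_0$, and let $Y,\bar Y$ be their derivatives in $y_0$. If the motion is $\eta$-uniform on each $[j,j+1]$ meeting $[t_0,t_0+T]$, then
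$$|y-\bar y|\le C\eta(1+|y_0|),\qquad\|Y-\bar Y\|\le C\eta\qquad\text{on }[t_0,t_0+T],\tag{8}$$
where $C$ depends only on $n,K,L,T$.

*Proof.* Below, $C$ may change from line to line. We have
$$\|J_f(t,x)-J_f(t,x')\|\le\frac{4K|x-x'|}{1+|x|}.$$
This follows from the bound on $D^2f$ if $|x-x'|\le(1+|x|)/2$, and from the bound on $J_f$ otherwise.

The ratio of $1+|Qy+v|$ to $1+|y|$ lies in $[(1+L)^{-1},1+L]$. Hence $F/(1+|y|)$ and $J_F$ are bounded by $C$ and are $C$-Lipschitz in $(t,g)$, and
$$\|J_F(t,y,g)-J_F(t,y',g)\|\le\frac{C|y-y'|}{1+|y|}.\tag{9}$$

Put $w=1+|y_0|$. On $[t_0,t_0+T]$, Grönwall's inequality gives $w/C\le1+|\bar y|\le Cw$, $|\dot{\bar y}|\le Cw$ and $\|\bar Y\|+\|\dot{\bar Y}\|\le C$. Thus the entries of
$$\frac{F(\tau,\bar y(\tau),g)-\bar F(\tau,\bar y(\tau))}{w},\qquad\big[J_F(\tau,\bar y(\tau),g)-J_{\bar F}(\tau,\bar y(\tau))\big]\bar Y(\tau)$$
are $C$-Lipschitz in $(\tau,g)$ and have zero $\mu$-mean. Their integrals along the motion over $[t_0,t]$ are at most $C\eta$ in absolute value. Subtracting the integral equations and using (9), we get
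$$|y-\bar y|(t)\le K\int_{t_0}^t|y-\bar y|+C\eta w,$$
$$\|Y-\bar Y\|(t)\le K\int_{t_0}^t\|Y-\bar Y\|+\frac Cw\int_{t_0}^t|y-\bar y|+C\eta.$$
Two applications of Grönwall's inequality give (8). ∎

By invariance of Haar measure, $\bar F(t,Oy)=O\bar F(t,y)$ for all $O\in SO(n)$. So $\bar F(t,0)=0$, and for $r=|y|>0$,
$$\bar F(t,y)=-p(t,r)y+q(t,r)\Sigma y.$$
The second term occurs only for $n=2$. For $n\ge3$, the rotations fixing $y$ have no other common fixed direction, and we set $q=0$.

Since $\|J_{\bar F}\|\le K$, we have $|p|\le K$. Also $|r\partial_rq|\le2K$, because $r\partial_rq$ is the off-diagonal entry of $J_{\bar F}+J_{\bar F}^\top$ in the polar frame. The divergence theorem and direct differentiation give
$$np(t,r)=-\operatorname*{avg}_{y\in\mathbb B_r,\ v\in\mathbb B_L}\operatorname{div}f(t,y+v),\qquad-\partial_r(rp)=\operatorname{div}\bar F+(n-1)p.\tag{10}$$

Along a nonzero solution of (7), $\dot r=-rp$, and the direction $y/r$ turns with angular speed $q$. The radial and tangential parts $\xi,\zeta$ of a displacement therefore satisfy
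$$\dot\xi=-\partial_r(rp)\,\xi,\qquad\dot\zeta=-p\zeta+r\partial_rq\,\xi,\qquad|\delta y|^2=\xi^2+|\zeta|^2.\tag{11}$$

### B. Control design for time-invariant drifts

**Theorem 1.** Let $f$ be regular and time-invariant, let $a>0$, and put $m(r)=\operatorname{avg}_{\mathbb B_r}\operatorname{div}f$.

1. If $\limsup_{r\to\infty}m(r)\le-a$, then for each $\lambda\in(0,a/n)$ some smooth 1-periodic rigid input makes (1) contractive with rate $\lambda$. All solutions then converge to one 1-periodic solution.
2. There is a smooth rotation input, depending only on $n$, that makes (1) contractive with every rate $\lambda\in(0,a/n)$ whenever $m(r)\le-a$ for all $r>0$. The constant $k$ depends on $f$ and $\lambda$, and the input is not claimed to be bounded in time.
3. If $\operatorname{div}f(x)\to d$ as $|x|\to\infty$, then $\lambda^*(f)=(-d/n)_+$.

*Proof.* Fix $\lambda<\nu<a/n$. Suppose first that $L$ is such that $p(r)\ge\nu$ for all $r>0$.

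The radial equation is autonomous, so its velocity $-rp(r)$ is a nonvanishing solution of the first equation in (11). The transition factor of that equation is thus
$$\frac{r(t)\,p(r(t))}{r(t')\,p(r(t'))}\le\frac K\nu e^{-\nu(t-t')}.\tag{12}$$
This holds even though the coefficient $-\partial_r(rp)$ may be positive in places. The second diagonal factor is at most $e^{-\nu(t-t')}$.

By (5), there is $T$ with $\|\bar Y(t_0+T)\|\le\frac12e^{-\lambda T}$ for all $t_0$ and $y_0\ne0$. By continuity this also holds for $y_0=0$. For $\eta$ small enough, Lemma 4 gives
$$\|\Phi(t_0+T,t_0,x_0)\|\le e^{-\lambda T}\quad\text{for all }x_0,\tag{13}$$
provided the motion is $\eta$-uniform on the unit intervals meeting $[t_0,t_0+T]$.

*Part 1.* Choose $\varepsilon>0$ with $a-2\varepsilon\ge n\nu$, and $r_0$ with $m\le-a+\varepsilon$ on $[r_0,\infty)$. For $L>0$, the point $y+v$ in (10) has density
$$\kappa(z)=\frac{\operatorname{vol}(\mathbb B_r\cap(z+\mathbb B_L))}{\operatorname{vol}\mathbb B_r\,\operatorname{vol}\mathbb B_L}\le\frac1{\operatorname{vol}\mathbb B_L}.$$
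This is a nonincreasing function of $|z|$, so $\{\kappa>s\}$ is a centered ball of some radius $r_s$. Therefore
$$-np(r)=\int_0^{\max\kappa}m(r_s)\operatorname{vol}\mathbb B_{r_s}\,ds.$$
The weights $\operatorname{vol}\mathbb B_{r_s}\,ds$ have total mass one, and those with $r_s<r_0$ have mass at most $(r_0/L)^n$. Since $|m|\le nK$,
$$-np(r)\le-a+\varepsilon+(a+nK)(r_0/L)^n.$$
A large $L$ thus gives $p(r)\ge\nu$ for all $r$. Lemma 3, (13) and Lemma 1 yield contraction. Some iterate of the period map is then a strict contraction of $\mathbb R^n$, and its unique fixed point gives the periodic solution.

*Part 2.* Take $L=0$, so that $p=-m/n\ge\nu$. On $[j,j+1]$, use the 1-periodic motion of Lemma 3 with $\eta=1/(1+|j|)$. The pieces join smoothly and do not depend on $f$. For each $f$ and $\lambda$, (13) holds for all large $|t_0|$, so Lemma 1 applies.

*Part 3.* Here $m(r)\to d$, so Part 1 gives the lower bound when $d<0$. Conversely, fix a rigid input satisfying (2), and fix $T>0$. The forced field has linear growth on $[0,T]$, so $\min_{[0,T]}|x(t)|\to\infty$ as $|x_0|\to\infty$. Liouville's formula gives $\det\Phi(T,0,x_0)\to e^{dT}$. Hence $e^{dT}\le k^ne^{-n\lambda T}$ for every $T$, and $\lambda\le-d/n$. ∎

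**Remark 1.** Arbitrary rates, as in [1], can be obtained from a condition on the trace of $R$ alone. Let $f,G_0$ be regular and time-invariant, with $\limsup_{r\to\infty}\operatorname{avg}_{\mathbb B_r}\operatorname{div}G_0<0$. Apply Part 1 to $f+uG_0$ with a large constant $u$. Any prescribed rate is then reached after adding a suitable rigid field to $G_0$, which leaves $R$ unchanged.

On bounded sets of initial states, no growth condition is needed.

**Corollary 1.** Let $f$ be any time-invariant $\mathcal C^2$ field with $\operatorname{div}f\le-a<0$. For each $r_1>0$ and $\lambda\in(0,a/n)$, there is a smooth 1-periodic rotation input under which solutions starting in $\mathbb B_{r_1}$ stay in $\mathbb B_{2r_1}$ and satisfy (3) with a common $k$.

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[0,3r_1]$. The field
$$\tilde f(x)=\chi(|x|)f(x)-(1-\chi(|x|))\tfrac anx$$
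is regular. Its flux through a centered sphere is a convex combination of the fluxes of $f$ and $-ax/n$. So $m\le-a$ for $\tilde f$.

Apply the preceding proof to $\tilde f$, with $L=0$ and a periodic motion. We have $|\bar y(t)|\le e^{-a(t-t_0)/n}|y_0|$. For small $\eta$, (8) shows that solutions from $\mathbb B_{r_1}$ stay in $\mathbb B_{2r_1}$ on $[t_0,t_0+T]$ and end in $\mathbb B_{r_1}$. By induction they never leave $\mathbb B_{2r_1}$, where $\tilde f=f$. ∎

### C. Time-varying drifts

Identity (12) uses time invariance. The next theorem shows that no choice of rigid input makes up for its loss.

**Theorem 2.** Put $\nu=a-\frac{n-1}{n}b$.

1. If $f$ is regular and satisfies Assumption 2, and $0<\lambda<\nu$, then some smooth 1-periodic rotation input makes (1) contractive with rate $\lambda$.
2. For every $\varepsilon>0$ there is a smooth, regular, time-periodic $f$ satisfying Assumption 2 with $\lambda^*(f)\le(\nu+\varepsilon)_+$.

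*Proof. Part 1.* Take $L=0$. By (10), $a/n\le p\le b/n$ and $-\partial_r(rp)\le-\nu$. Since $\nu\le a/n$, both diagonal coefficients in (11) are at most $-\nu$. Conclude as before from (5) and Lemmas 1, 3 and 4.

*Part 2.* We build thin shells of weak dissipation that travel inward at the speed of the trajectories inside them. Let $\psi:\mathbb R\to[0,b-a]$ be smooth and 1-periodic, with $\psi(0)=b-a$. Define
$$\Pi(z)=\int_0^1\big(b-\psi(z+\log s)\big)s^{n-1}ds,\qquad c=\Pi(0)\ge a/n.$$
Integration by parts gives $\Pi'+n\Pi=b-\psi$. Concentrating $\psi$ near the integers makes $c$ arbitrarily close to $b/n$. We can thus ensure that $a-(n-1)c\le\nu+\varepsilon$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Set
$$\Delta(t,r)=b-\chi(r)\psi(\log r+ct),\qquad f(t,x)=-x\int_0^1\Delta(t,s|x|)s^{n-1}ds.$$
Then $f$ has period $1/c$, and $\operatorname{div}f=-\Delta(t,|x|)\in[-b,-a]$. All derivatives $\partial_t^i(r\partial_r)^l\Delta$ are bounded, and $f=-bx/n$ on $\mathbb B_1$. Hence $f$ is smooth and regular.

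For $j\in\mathbb N$ and $r\ge2e^{-j}$ we have $\Delta(t,e^jr)=b-\psi(\log r+ct)$. So the convergence required in Lemma 2 holds with
$$r_j=e^j,\qquad f_\infty(t,x)=-\Pi(\log|x|+ct)\,x.$$
Whatever $\Omega$ is, the radius in the limiting system obeys $\dot r=-\Pi(\log r+ct)r$. One solution is $r=e^{-ct}$, and along it
$$\dot{\delta r}=-\big(\Pi(0)+\Pi'(0)\big)\delta r=\big((n-1)c-a\big)\delta r.$$
Take $\delta x(0)$ radial and use $|\delta x|\ge|\delta r|$. If a rigid input gives (2), then Lemma 2 yields $e^{((n-1)c-a)T}\le ke^{-\lambda T}$ for every $T$. Thus $\lambda\le\nu+\varepsilon$. ∎

### D. Slower decay of the second derivative

Lemma 4 is not available for unbounded $\rho$. In the plane it can be replaced by the classical reduction of the displacement dynamics in a frame attached to the velocity [12].

**Theorem 3.** Let $n=2$, and let $f$ satisfy Assumptions 1 and 2 with any weight $\rho$. If $0<\lambda<a-b/2$, then $G=\Sigma x$ and every sufficiently large constant input $u=\omega$ make (1) contractive with rate $\lambda$.

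*Proof.* Put $\nu=a-b/2\le a/2$, and fix $T$ with
$$2\big(1+(4K+2)T\big)e^{-\nu T}\le\tfrac12e^{-\lambda T}.\tag{14}$$
We work on $[t_0,t_0+T]$. Constants $C$ depend on $f,T,a,b$, but not on $\omega,t_0,x_0$.

Let $x_*$ be the solution with $x_*(t_0)=0$. Skew symmetry gives $|x_*|\le C$. It also gives $|\dot x_*|\le C$, because $|\dot x_*(t_0)|\le K$ and $\ddot x_*=(J_f+\omega\Sigma)\dot x_*+\partial_tf$.

For any other solution $x$, the difference $z=x-x_*$ never vanishes, and
$$\dot z=\hat f(t,z)+\omega\Sigma z,\qquad\hat f(t,z)=f(t,x_*+z)-f(t,x_*).$$
Here $|\hat f|\le K|z|$ and $|\partial_t\hat f|\le C|z|$. For the second estimate, the difference of the terms $\partial_tf$ is at most $K|z|$. The remaining term is $[J_f(t,x_*+z)-J_f(t,x_*)]\dot x_*$. It is controlled by the bound on $D^2f$ when $|z|\le1$, and by the bound on $J_f$ otherwise.

Write $z=e^s(\cos\theta,\sin\theta)$. Then $\dot s=\alpha(t,s,\theta):=z^\top\hat f/|z|^2$ and $|\dot\theta-\omega|\le K$. The function $\alpha$ is bounded by $K$ and is $C$-Lipschitz. By the divergence theorem, its mean over $\theta$ lies in $[-b/2,-a/2]$.

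During a time $2\pi/\omega$, the pair $(t,s)$ changes by at most $C/\omega$, and $\theta$ stays within $C/\omega$ of a uniform full turn. Summing over such intervals and a remainder gives, for $t'\le t$,
$$-\frac b2(t-t')-\frac C\omega\le\log\frac{|z(t)|}{|z(t')|}\le-\frac a2(t-t')+\frac C\omega.\tag{15}$$
The velocity $W=\dot z$ satisfies $(\omega-K)|z|\le|W|\le(\omega+K)|z|$. For large $\omega$, it therefore also obeys (15), with a larger $C$.

Let $M=J_f(t,x(t))+\omega\Sigma$. Then
$$\dot W=(M+E)W,\qquad E=\frac{\partial_t\hat f\;W^\top}{|W|^2},\qquad\|E\|\le\frac C\omega.$$
In the orthonormal frame $(W/|W|,\Sigma W/|W|)$, the linear system with matrix $M+E$ is triangular. Its diagonal coefficients are
$$\frac d{dt}\log|W|\qquad\text{and}\qquad\operatorname{div}f+\operatorname{tr}E-\frac d{dt}\log|W|.$$
The motion of the frame contributes only a skew matrix. The coupling is thus an entry of $M+E+(M+E)^\top$ in this frame, and it is at most $2K+1$ in absolute value for large $\omega$. By (15), both diagonal factors are at most $2e^{-\nu(t-t')}$ for large $\omega$.

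By (5) and (14), the transition matrix of $M+E$ over $[t_0,t_0+T]$ has norm at most $\frac12e^{-\lambda T}$. The symmetric parts of $M$ and $M+E$ are bounded independently of $\omega$. Variation of constants then shows that removing $E$ changes the transition matrix by at most $C/\omega$. This proves (13) for large $\omega$, with $x_0=0$ covered by continuity. Lemma 1 finishes the proof. ∎

For the matching examples we prescribe a Jacobian along a spiral. This is a perturbation in the spirit of Franks' lemma [13]. We need its size to be independent of how fast the spiral turns.

**Lemma 5.** Let $c>0$, and let $\gamma:\mathbb R\to\mathbb R^n$ be $\mathcal C^3$ with $|\gamma(t)|=e^{-ct}$. Let $B(t)$ be a compactly supported $\mathcal C^2$ matrix function with $B\dot\gamma=0$. For each $\varepsilon>0$ there is a $\mathcal C^1$ field $h$, compactly supported in $\mathbb R^n\setminus\{0\}$, such that:

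- $h(\gamma(t))=0$ and $J_h(\gamma(t))=B(t)$ for all $t$;
- each value of $J_h$ is within $\varepsilon$ of $\vartheta B(t)$ for some $\vartheta\in[0,1]$ and some $t$.

If $\operatorname{tr}B\equiv0$, one can also require $\operatorname{div}h\equiv0$.

*Proof.* Put $\tau(x)=-c^{-1}\log|x|$ and $z(x)=x-\gamma(\tau(x))$. Then $z$ vanishes exactly on the curve, and $J_z=I_n-\dot\gamma(\tau)\nabla\tau^\top$. All estimates below are on a compact annulus containing $\{x:\tau(x)\in\operatorname{supp}B\}$, outside which $h$ will vanish. If $N(t)$ is $\mathcal C^2$ and $N\dot\gamma=0$, the field $N(\tau)z$ has Jacobian $N(\tau)+O(|z|)$.

Take a smooth $\psi_0:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For small $\delta>0$, put $\psi=\psi_0(\log|z|/\log\delta)$, with $\psi=1$ on the curve. Then $\psi=1$ for $|z|\le\delta^2$, $\psi=0$ for $|z|\ge\delta$, and
$$|z||\nabla\psi|+|z|^2\|D^2\psi\|=O(1/|\log\delta|).\tag{16}$$
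The field $h=\psi B(\tau)z$ satisfies the first requirement. It also has $J_h=\psi B(\tau)+o(1)$ uniformly as $\delta\to0$, which gives the second.

Now let $\operatorname{tr}B\equiv0$. Since $\dot\gamma\ne0$, the orthogonal projector $P(t)$ onto $\dot\gamma(t)^\perp$ is $\mathcal C^2$. Put $N=(nI_n-P)^{-1}B$. From $BP=B$ we get $NP=N$ and $\operatorname{tr}N=\operatorname{tr}B/(n-1)=0$. Define
$$U=N(\tau)z,\qquad V=P(\tau)z,\qquad Z=UV^\top-VU^\top,\qquad h_i=\sum_j\partial_j(\psi Z_{ij}).$$
The matrix $\psi Z$ is skew and $\mathcal C^2$, so $\operatorname{div}h=0$. Moreover $h=\psi\tilde h+Z\nabla\psi$, where
$$\tilde h=J_UV+U\operatorname{div}V-J_VU-V\operatorname{div}U.$$
On the curve, $\tilde h=0$ and $J_{\tilde h}=NP+(n-1)N-PN=B$.

We have $Z=O(|z|^2)$, while $\tilde h$ and the first derivatives of $Z$ are $O(|z|)$. By (16) and the uniform continuity of $J_{\tilde h}$, again $J_h=\psi B(\tau)+o(1)$. ∎

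**Theorem 4.** Let $\rho$ be any unbounded weight.

1. If $n\ge3$, there is a smooth time-invariant $f$ satisfying Assumption 1, with $\operatorname{div}f\equiv-a$, that no rigid input makes contractive.
2. If $n=2$, then for each $\varepsilon>0$ there is a smooth time-invariant $f$ satisfying Assumptions 1 and 2 with $\lambda^*(f)\le(a-b/2+\varepsilon)_+$.

*Proof.* If $n=2$ and $a=b$, take $f=-ax/2$ and use Part 3 of Theorem 1. Otherwise define constants $c,\sigma$, and a set $\mathcal H$ of $\mathcal C^1$ fields compactly supported in $\mathbb R^n\setminus\{0\}$, as follows.

- For $n\ge3$, put $c=a/n$ and $\sigma=3c$. Let $\mathcal H$ consist of the fields with $\|J_h\|\le2\sigma+1$ and $\operatorname{div}h=0$.
- For $n=2$, take $0<\iota<\min(1,(b-a)/2)$, and put $c=(b-\iota)/2$ and $\sigma=b-a-2\iota$. Let $\mathcal H$ consist of the fields with $\|J_h\|\le\sigma/\iota+1$ and $-\iota\le\operatorname{div}h\le\sigma+\iota$.

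For $h\in\mathcal H$, the divergence of $-cx+h$ equals $-a$ in the first case and lies in $[-b,-a]$ in the second.

*Step 1: one drift that reproduces all of $\mathcal H$ at infinity.* The set $\mathcal H$ is separable in the $\mathcal C^1$ norm, and mollification at a sufficiently small scale keeps each element in $\mathcal H$. So there are smooth $h_j\in\mathcal H$ such that every element of $\mathcal H$ is the $\mathcal C^1$ limit of a subsequence.

Choose $N_j>j$ with $\operatorname{supp}h_j\subset\{1/N_j<|x|<N_j\}$. Then choose $r_j$ successively, so large that the annuli $\mathcal A_j=\{r_j/N_j\le|x|\le r_jN_j\}$ are disjoint and
$$|x|\ge j,\qquad\rho(|x|)\ge2N_j\max\|D^2h_j\|\qquad\text{on }\mathcal A_j.$$
This is the only place where unboundedness of $\rho$ is used. Define
$$f(x)=-cx+\sum_{j\ge1}r_jh_j(x/r_j).$$
The sum is locally finite and its terms have disjoint supports. Thus $f$ is smooth, has a bounded Jacobian, and has the required divergence. On $\mathcal A_j$,
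$$(1+|x|)\|D^2f(x)\|\le2N_j\max\|D^2h_j\|\le\rho(|x|),$$
and $D^2f=0$ outside these annuli. So Assumption 1 holds.

Finally, $f(r_jx)/r_j=-cx+h_j(x)$ for $1/N_j\le|x|\le N_j$. Along suitable subsequences, every field $-cx+h$ with $h\in\mathcal H$ can therefore serve as $f_\infty$ in Lemma 2.

*Step 2: an element of $\mathcal H$ adapted to a given input.* Suppose that a rigid input (4) gives (2), and fix $T>0$. Solve $\dot Q=\Omega Q$ with $Q(0)=I_n$. Then $Q$ is orthogonal and $\mathcal C^3$. Let $e_1$ be the first basis vector and $\xi_0$ a unit vector, and put
$$\gamma=e^{-ct}Qe_1,\qquad\xi=Q\xi_0,\qquad w=P\xi,$$
where $P(t)$ is the orthogonal projector onto $\dot\gamma(t)^\perp$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[0,T]$. Define
$$B=\sigma\chi\left[\xi w^\top-\frac{|w|^2P-ww^\top}{n-2}\right],\qquad\ell=|w|^2\qquad(n\ge3),$$
$$B=\sigma\chi\,\frac{\xi w^\top}{|w|^2+\iota^2},\qquad\ell=\frac{|w|^2}{|w|^2+\iota^2}\qquad(n=2).$$
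In both cases $B\dot\gamma=0$. Since $w^\top\xi=|w|^2$, we also have $B\xi=\sigma\chi\ell\,\xi$.

For $n\ge3$, $\operatorname{tr}B=0$ and $\|B\|\le2\sigma$. For $n=2$, $0\le\operatorname{tr}B\le\sigma$ and $\|B\|\le\sigma/\iota$. Lemma 5 therefore provides $h\in\mathcal H$ with $h(\gamma)=0$ and $J_h(\gamma)=B$.

The curve $\gamma$ solves $\dot x=-cx+h(x)+\Omega x$. On $[0,T]$, one displacement along it is
$$\delta x(t)=\exp\left(\int_0^t(\sigma\ell-c)\,d\tau\right)\xi(t).$$

If $\xi_0$ is uniformly distributed on the unit sphere, then so is $\xi(t)$. For $n\ge3$, the mean of $\ell(t)$ is $(n-1)/n\ge2/3$. For $n=2$ it is
$$\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2\theta}{\sin^2\theta+\iota^2}\,d\theta=1-\frac{\iota}{\sqrt{1+\iota^2}}\ge1-\iota.$$
Choose $\xi_0$ so that $\int_0^T\ell$ is at least its mean. Then $|\delta x(T)|\ge e^{\Lambda T}$, where $\Lambda=c$ for $n\ge3$ and $\Lambda=(1-\iota)\sigma-c$ for $n=2$.

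Lemma 2 gives $e^{\Lambda T}\le ke^{-\lambda T}$. The field $h$ depends on $T$, but $f,k,\lambda,\Lambda$ do not. Hence $\lambda\le-\Lambda$. For $n\ge3$ this is impossible. For $n=2$, $-\Lambda\to a-b/2$ as $\iota\to0$, which proves Part 2. ∎

Together these theorems prove the table in the Introduction. Its first row follows from Theorems 1 and 2, with $f=-ax/n$ attaining the value $a/n$. The other rows follow from Theorems 3 and 4.

## V. Examples

### A. Illustration for Theorem 1 and Corollary 1

Consider the regular planar drift
$$f(x)=\begin{pmatrix}1&0\\0&-3\end{pmatrix}x+\frac{8x}{\sqrt{1+|x|^2}}.$$
The origin is a source, and nonzero solutions on the first axis escape to infinity. The divergence is positive near the origin and tends to $-2$ at infinity. By Theorem 1, periodic rigid inputs give global contraction with any rate below $1$, and no rigid input gives a rate above $1$.

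The Lorenz system
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=x_1(28-x_3)-x_2,\qquad\dot x_3=x_1x_2-\tfrac83x_3$$
has divergence $-41/3$. For any ball of initial states and any rate below $41/9$, Corollary 1 gives a periodic rotation input under which (3) holds for solutions starting in that ball. Liouville's formula excludes rates above $41/9$ for all rigid inputs.

### B. Sharpness of the conditions

Take $n=3$, $a=1$ and $b=2$. One rotation input makes every regular time-invariant drift with divergence in $[-2,-1]$ contractive with every rate below $1/3$.

Here $a-\frac23b<0$. By Theorem 2, some regular time-periodic drift with the same divergence bounds is made contractive by no rigid input. By Theorem 4, the same failure occurs for a smooth, globally Lipschitz, time-invariant drift with divergence identically $-1$ and
$$\|D^2f(x)\|=O\!\left(\frac{\log\log|x|}{|x|}\right).$$

## VI. Conclusion

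When the control field can be designed, the sign-definite matrix $R$ of [1] can be replaced by $R\equiv0$ for regular time-invariant drifts whose mean divergence over large balls is uniformly negative. Under Assumptions 1 and 2, we found the exact worst-case rate, together with the loss caused by time dependence or by any slower decay of the second derivative.

Two questions remain open. We determined $\lambda^*(f)$ for a regular time-invariant drift whose divergence has a limit at infinity, but not for a general individual drift. We also did not optimize the input amplitude needed to approach these rates.
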